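# On the Cover and Pombra $n$-Block Feedback Capacity for State Space Noise: A Short Proof of the Sequential Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the sequential characterization of the Cover and Pombra $n$-block feedback capacity obtained by Charalambous, Kourtellaris and Louka. The setting is theirs: a scalar channel, a finite block length, and Gaussian noise from a time-varying, partially observable state space model with positive observation noise variance. The characterization expresses the capacity through two difference Riccati equations (DREs), and exhibits an optimal input that is linear in an estimation error, plus an independent Gaussian term. The shortest earlier proofs replace a given input by a structured one, compare the two systems, and then apply a Kalman filter. We show that the comparison can be dropped. The Riccati recursion needs only an orthogonality condition, which every causal input of finite power satisfies after one regression. A single computation then gives both DREs, the converse, and achievability.

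## I. Introduction, Main Results, Comparison with Known Proofs

### A. The Cover and Pombra Formula

Fix $n\ge1$ and $\kappa\ge0$, and consider the scalar channel
$$
Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\sum_{t=1}^n\mathbf E\{X_t^2\}\le\kappa, \tag{I.1}
$$
where $V^n=(V_1,\dots,V_n)^T$ is Gaussian with covariance $K_{V^n}\succ0$. A *Cover and Pombra input* has the form
$$
X^n=\mathbf B\,(V^n-\mathbf E V^n)+\overline Z^n, \tag{I.2}
$$
with $\mathbf B$ strictly lower triangular and $\overline Z^n\sim N(0,K_{\overline Z^n})$ independent of $V^n$. The $n$-block feedback capacity of [1], called the $n$-FTFI capacity in [2], is
$$
C_n^{fb}(\kappa)=\max\ \frac12\log\frac{|K_{Y^n}|}{|K_{V^n}|}. \tag{I.3}
$$
The maximum is over the inputs (I.2) that meet the power constraint. It exists because the feasible pairs $(\mathbf B,K_{\overline Z^n})$ form a compact set on which the objective is continuous. The objective equals $H(Y^n)-H(V^n)$, where $H$ is differential entropy.

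### B. Main Results

We use the noise model of [2] throughout.

**Definition I.1.** A *partially observable state space (PO-SS)* noise is given by
$$
S_{t+1}=A_tS_t+B_tW_t,\qquad V_t=C_tS_t+N_tW_t .
$$
The matrices are nonrandom, the vectors $S_1\sim N(\mu_{S_1},K_{S_1})$ and $W_t\sim N(0,K_{W_t})$, $t=1,\dots,n$, are mutually independent, and $N_tK_{W_t}N_t^T>0$.

No stationarity or stability is assumed, and $K_{S_1}$ and $K_{W_t}$ may be singular. For this noise we prove the following.

- **R1)** Every causal input of finite power, Gaussian or not, satisfies the output DRE of [2], with parameters given by a linear regression (Lemma II.2).
- **R2)** All three parts of the main theorem [2, Theorem II.2] follow, and the suprema in it are attained (Theorem II.1). One misprint in its statement is corrected (Remark II.1).
- **R3)** The converse extends to non-Gaussian causal inputs, and every maximizer of (I.3) obeys the filter equations of the theorem (Corollary II.1).

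### C. Relation to Earlier Work

The form of the optimal input goes back to Yang, Kavčić and Tatikonda [4], who treat noise with a rational spectrum and a known initial state. They replace an arbitrary source by a Markov source and show by induction that the relevant joint laws agree. Kim [5] treats the stationary problem. Gattami [6, Theorem 2] gives a finite-horizon argument by matching covariances, for a state that the encoder can compute.

For PO-SS noise, Charalambous, Kourtellaris and Louka [2], [3] first orthogonalize $\overline Z^n$. They then reduce the transition kernels to a sufficient statistic and apply Kalman filtering.

The closest work, and the simplest proof we know for a hidden state, is that of Sabag, Kostina and Hassibi [7, Lemmas 2 and 3], written for time-invariant vector channels. After restricting to Gaussian inputs, it has three steps.

1. From a given input, build a second, structured input, using the pseudo-inverse of an error covariance and fresh independent noise.
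2. Show by induction that the two closed-loop systems have matching covariances.
3. Derive the Kalman filter of the structured system.

Step 3 is part of the statement of the theorem, so every proof must contain it. Our contribution is to observe that the computation in Step 3 applies to the original input as it stands, and so already proves the converse. Step 2 disappears, and Step 1 shrinks to one orthogonal projection. The converse needs no second system, no Gaussian assumption on the input, and no special treatment of singular covariances.

The ingredients are known. The regression coefficient is the one used in [6], [7], and discarding the part of the input that the receiver can predict is standard in this literature. Lemma II.1 is the classical projection derivation of the Kalman filter [8], [9], stated under the only hypothesis that it uses. We prove it in full and use no result from [2]–[9].

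## II. Sequential Characterization of the $n$-FTFI Capacity

### A. Notation

All random variables are square integrable, and $K_U$ is the covariance of $U$. We write $U\perp U'$ if $\mathbf E\{UU'^T\}=0$. The linear span of the constant $1$ and the components of $U$ is denoted by $[U]$. The sequence $U^0$ is empty. Projections are orthogonal projections in $L^2$, applied componentwise. Recursions from $t$ to $t+1$ are for $t<n$.

We use two elementary facts about jointly Gaussian $(U,U')$. First, $\mathbf E\{U'|U\}$ is the projection of $U'$ onto $[U]$, and the residual is independent of $U$. Second, $H(U)=\frac12\log|2\pi eK_U|$.

### B. A Riccati Identity without White Noise

In the next lemma, the disturbances at different times may be correlated.

**Lemma II.1.** Let vectors $s_t$ and scalars $y_t$ satisfy
$$
s_{t+1}=A_ts_t+a_t,\qquad y_t=D_ts_t+b_t+m_t,
$$
where $A_t,D_t$ are nonrandom, $m_t\in[y^{t-1}]$, $K_{b_t}>0$, and
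$$
a_t,\ b_t\ \perp\ [s_t,y^{t-1}]. \tag{II.1}
$$
Let $\Pi_t$ be the projection onto $[y^{t-1}]$, and put $e_t=s_t-\Pi_ts_t$ and $i_t=y_t-\Pi_ty_t$. Then
$$
\begin{gathered}
i_t=D_te_t+b_t,\qquad K_{i_t}=D_tK_{e_t}D_t^T+K_{b_t},\qquad |K_{y^n}|=\prod_{t=1}^nK_{i_t},\\
\Pi_{t+1}s_{t+1}=A_t\Pi_ts_t+G_ti_t,\qquad G_t=\big(A_tK_{e_t}D_t^T+\mathbf E\{a_tb_t\}\big)K_{i_t}^{-1},\\
K_{e_{t+1}}=A_tK_{e_t}A_t^T+K_{a_t}-G_tK_{i_t}G_t^T .
\end{gathered}
$$

*Proof.* The projection $\Pi_t$ annihilates $a_t,b_t$ and fixes $m_t$. Hence $\Pi_ts_{t+1}=A_t\Pi_ts_t$, and
$$
i_t=D_te_t+b_t,\qquad u_t:=s_{t+1}-\Pi_ts_{t+1}=A_te_t+a_t .
$$
By (II.1), $e_t\perp a_t,b_t$. This gives the formula for $K_{i_t}$, together with $K_{u_t}=A_tK_{e_t}A_t^T+K_{a_t}$ and $\mathbf E\{u_ti_t\}=G_tK_{i_t}$.

The space $[y^t]$ is the orthogonal sum of $[y^{t-1}]$ and the line through $i_t$, so $\Pi_{t+1}s_{t+1}=\Pi_ts_{t+1}+G_ti_t$. Thus $u_t=e_{t+1}+G_ti_t$ with $e_{t+1}\perp i_t$, and taking covariances gives $K_{e_{t+1}}$.

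Finally, $i^n$ has orthogonal components and is the image of $y^n-\mathbf Ey^n$ under a unit lower triangular matrix. This gives the determinant. ∎

### C. The Sufficient Statistic and the Two DREs for PO-SS Noise

We apply Lemma II.1 first to the noise and then to the channel output.

**The noise.** Define
$$
\hat S_t=\mathbf E\{S_t|V^{t-1}\},\qquad \Sigma_t=K_{S_t-\hat S_t},\qquad \hat I_t=V_t-\mathbf E\{V_t|V^{t-1}\}.
$$
Take $(s_t,y_t,D_t,a_t,b_t,m_t)=(S_t,V_t,C_t,B_tW_t,N_tW_t,0)$. Condition (II.1) holds because $W_t$ has mean zero and is independent of $(S_t,V^{t-1})$. We obtain
$$
\hat S_{t+1}=A_t\hat S_t+M_t\hat I_t,\qquad V_t=C_t\hat S_t+\hat I_t,\qquad \hat S_1=\mu_{S_1}, \tag{II.2}
$$
and the first DRE,
$$
\begin{aligned}
K_{\hat I_t}&=C_t\Sigma_tC_t^T+N_tK_{W_t}N_t^T,\\
M_t&=\big(A_t\Sigma_tC_t^T+B_tK_{W_t}N_t^T\big)K_{\hat I_t}^{-1},\\
\Sigma_{t+1}&=A_t\Sigma_tA_t^T+B_tK_{W_t}B_t^T-M_tK_{\hat I_t}M_t^T,\qquad\Sigma_1=K_{S_1}.
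\end{aligned} \tag{II.3}
$$
Also $|K_{V^n}|=\prod_tK_{\hat I_t}>0$.

**The output.** Call an input $X^n$ *causal* if
$$
\hat I_t\perp[X^t,V^{t-1}],\qquad t=1,\dots,n. \tag{II.4}
$$
This holds whenever $X^t\leftrightarrow V^{t-1}\leftrightarrow V_t$ is a Markov chain for each $t$, since then $\mathbf E\{\hat I_t|X^t,V^{t-1}\}=0$. In particular, the inputs (I.2) are causal.

For a causal input, let $\Pi_t$ be the projection onto $[Y^{t-1}]$, and define
$$
\widehat{\hat S}_t=\Pi_t\hat S_t,\qquad \tilde S_t=\hat S_t-\widehat{\hat S}_t,\qquad K_t=K_{\tilde S_t},\qquad I_t=Y_t-\Pi_tY_t .
$$
The space $[\hat S_t,Y^{t-1}]$ is the orthogonal sum of $[Y^{t-1}]$ and the span of the components of $\tilde S_t$. Projecting $X_t$ onto it gives
$$
X_t=\Pi_tX_t+\Lambda_t\tilde S_t+Z_t,\qquad Z_t\perp[\hat S_t,Y^{t-1}], \tag{II.5}
$$
for a nonrandom row vector $\Lambda_t$. If $\Lambda_t$ is not unique, any choice will do. We call $\theta=(\Lambda_t,K_{Z_t})_{t=1}^n$ the *parameters* of the input. The residuals $Z_t$ need not be white, but they have exactly the orthogonality required in (II.1).

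**Lemma II.2.** Every causal input satisfies the filter equations
$$
I_t=(\Lambda_t+C_t)\tilde S_t+\hat I_t+Z_t,\qquad \widehat{\hat S}_{t+1}=A_t\widehat{\hat S}_t+F_tI_t,\qquad \widehat{\hat S}_1=\mu_{S_1}, \tag{II.6}
$$
and the second DRE,
$$
\begin{aligned}
K_{I_t}&=(\Lambda_t+C_t)K_t(\Lambda_t+C_t)^T+K_{\hat I_t}+K_{Z_t},\\
F_t&=\big(A_tK_t(\Lambda_t+C_t)^T+M_tK_{\hat I_t}\big)K_{I_t}^{-1},\\
K_{t+1}&=A_tK_tA_t^T+M_tK_{\hat I_t}M_t^T-F_tK_{I_t}F_t^T,\qquad K_1=0 .
\end{aligned} \tag{II.7}
$$
Thus $K_t$ and $K_{I_t}$ depend on the input only through $\theta$. Moreover,
$$
\frac12\log\frac{|K_{Y^n}|}{|K_{V^n}|}=J(\theta):=\frac12\sum_{t=1}^n\log\frac{K_{I_t}}{K_{\hat I_t}}, \tag{II.8}
$$
$$
\frac1n\sum_{t=1}^n\mathbf E\{X_t^2\}\ \ge\ p(\theta):=\frac1n\sum_{t=1}^n\big(\Lambda_tK_t\Lambda_t^T+K_{Z_t}\big). \tag{II.9}
$$
Equality holds in (II.9) if and only if $\Pi_tX_t=0$ for all $t$.

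*Proof.* By (II.2) and (II.5),
$$
\hat S_{t+1}=A_t\hat S_t+\underbrace{M_t\hat I_t}_{a_t},\qquad
Y_t=\underbrace{(\Lambda_t+C_t)}_{D_t}\hat S_t+\underbrace{\hat I_t+Z_t}_{b_t}+\underbrace{\Pi_tX_t-\Lambda_t\widehat{\hat S}_t}_{m_t}.
$$
The components of $\hat S_t$, $Y^{t-1}$ and $Z_t$ lie in $[X^t,V^{t-1}]$, so $\hat I_t$ is orthogonal to all of them. Together with (II.5), this gives (II.1), $K_{b_t}=K_{\hat I_t}+K_{Z_t}>0$, and $\mathbf E\{a_tb_t\}=M_tK_{\hat I_t}$. Lemma II.1 now yields (II.6)–(II.8). The initial values hold because $\hat S_1$ is constant. The three terms of (II.5) are orthogonal, which gives (II.9) and its equality case. ∎

We can now prove the main theorem of [2].

**Theorem II.1.** Consider the channel (I.1) with the noise of Definition I.1.

**(a)** Let $\mathcal P^{\hat S}(\kappa)$ be the set of inputs that meet the power constraint and are generated by Gaussian kernels $\mathbf P_t(dx_t|\hat s_t,y^{t-1})$ with affine mean and nonrandom variance. Then
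$$
C_n^{fb}(\kappa)=\max_{\mathcal P^{\hat S}(\kappa)}\ \sum_{t=1}^nH(Y_t|Y^{t-1})-H(V^n). \tag{II.10}
$$
For these inputs $(X^n,Y^n)$ is jointly Gaussian. The law of $Y_t$ given $Y^{t-1}$ is Gaussian with affine mean and nonrandom variance, and
$$
\mathbf P_t(dy_t|y^{t-1})=\int\mathbf P_t(dy_t|x_t,\hat s_t)\,\mathbf P_t(dx_t|\hat s_t,y^{t-1})\,\mathbf P_t(d\hat s_t|y^{t-1}), \tag{II.11}
$$
where $\mathbf P_t(\cdot\,|x_t,\hat s_t)=N(x_t+C_t\hat s_t,K_{\hat I_t})$.

**(b)** The maximum is attained by an input of the form
$$
X_t=\Lambda_t\big(\hat S_t-\widehat{\hat S}_t\big)+Z_t,\qquad t=1,\dots,n, \tag{II.12}
$$
which has average power $p(\theta)$ and the following properties.

- (i) The variables $Z_t\sim N(0,K_{Z_t})$ and $\hat I_t\sim N(0,K_{\hat I_t})$ and the vector $(X^{t-1},V^{t-1},Y^{t-1},\hat I^{t-1},\hat S^t,\widehat{\hat S}{}^{\,t})$ are mutually independent.
- (ii) $\widehat{\hat S}_t$ and $K_t$ are the conditional mean and covariance of $\hat S_t$ given $Y^{t-1}$, and they satisfy (II.6) and (II.7).
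- (iii) The innovation $I_t=Y_t-\mathbf E\{Y_t|Y^{t-1}\}=Y_t-C_t\widehat{\hat S}_t$ is $N(0,K_{I_t})$. It is independent of $Y^{t-1}$ and of $I_s$ for $s\ne t$.

**(c)** With $K_{\hat I_t}$ given by (II.3) and $K_t$ by (II.7),
$$
C_n^{fb}(\kappa)=\max_{\theta:\ p(\theta)\le\kappa}\ \frac12\sum_{t=1}^n\log\frac{(\Lambda_t+C_t)K_t(\Lambda_t+C_t)^T+K_{\hat I_t}+K_{Z_t}}{K_{\hat I_t}}, \tag{II.13}
$$
where $\theta$ ranges over all row vectors $\Lambda_t$ and numbers $K_{Z_t}\ge0$.

*Proof.* *Converse.* A maximizer of (I.3) is causal. By Lemma II.2, its parameters $\theta^*$ satisfy $J(\theta^*)=C_n^{fb}(\kappa)$ and $p(\theta^*)\le\kappa$.

*Achievability.* Fix any $\theta$. Take independent $Z_t\sim N(0,K_{Z_t})$, with $Z^n$ independent of $V^n$. Define $X_1,X_2,\dots$ in turn by (II.12), which is possible because $\widehat{\hat S}_t=\Pi_t\hat S_t$ involves only earlier inputs. By successive substitution, $X_t-Z_t$ and the vector in (i) are affine in $(V^{t-1},Z^{t-1})$. Since $X_t$ has mean zero, the input is of the form (I.2). Property (i) holds because $Z_t$, $\hat I_t$ and $(V^{t-1},Z^{t-1})$ are mutually independent.

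Consequently (II.12) is a decomposition (II.5), with $\Pi_tX_t=0$ and parameters $\theta$. By Lemma II.2, the recursion (II.7) is well defined, and the input has objective value $J(\theta)$ and power $p(\theta)$. Hence $J(\theta)\le C_n^{fb}(\kappa)$ whenever $p(\theta)\le\kappa$, with equality at $\theta^*$. This proves (c).

For this input, projections are conditional expectations and orthogonal variables are independent. So (ii) and (iii) follow from Lemma II.2 and (II.2). Taking $\theta=\theta^*$ proves (b).

*Part (a).* An input in $\mathcal P^{\hat S}(\kappa)$ is an affine function of $(\hat S_t,Y^{t-1})$ plus fresh independent Gaussian noise. It is therefore causal and jointly Gaussian with $V^n$. By the chain rule and Lemma II.2, its objective in (II.10) equals $J(\theta)$ for some $\theta$ with $p(\theta)\le\kappa$. By (c) this is at most $C_n^{fb}(\kappa)$, and the input of (b) belongs to $\mathcal P^{\hat S}(\kappa)$ and attains the bound. Finally, (II.11) holds because $Y_t=X_t+C_t\hat S_t+\hat I_t$, with $\hat I_t$ independent of $(X_t,\hat S_t,Y^{t-1})$. ∎

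The proof of the main theorem is complete. The following corollary records what else Lemma II.2 gives.

**Corollary II.1.** In the setting of Theorem II.1, the following hold.

1. If a causal input, Gaussian or not, meets the power constraint and $Y^n$ has a density, then $H(Y^n)-H(V^n)\le C_n^{fb}(\kappa)$.
2. Every maximizer of (I.3) satisfies (II.12), (II.6) and (II.7), with $Z_t$ independent of $(\hat S_t,Y^{t-1},\hat I_t)$.

*Proof.* For 1, combine (II.8), (II.9) and (II.13) with the maximum entropy inequality $H(Y^n)\le\frac12\log|2\pi eK_{Y^n}|$ [10, Theorem 8.6.5].

For 2, suppose that some $\Pi_tX_t\ne0$. Then $p(\theta)<\kappa$. A small increase of $K_{Z_n}$ leaves $K_1,\dots,K_n$ unchanged, preserves feasibility and increases $J$, contradicting (II.13). The remaining claims follow from Lemma II.2, (II.4), (II.5) and joint Gaussianity. ∎

**Remark II.1.** In [2, Theorem II.2(b)(i)], $I_t$ is said to be independent of $V^{t-1}$. We read this as a misprint for $Y^{t-1}$, because it fails as printed.

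Take $n=2$, $\kappa>0$, $S_1=0$, $S_2=W_1$, $V_t=S_t+W_t$ and $K_{W_t}=1$. Then $\hat S_2=V_1$, $K_{\hat I_t}=1$ and $K_2=K_{Z_1}/(1+K_{Z_1})$. If $I_2$ is independent of $V_1$, then $(\Lambda_2+1)K_2=\mathbf E\{I_2V_1\}=0$, so
$$
K_{I_1}K_{I_2}=(1+K_{Z_1})(1+K_{Z_2})\le(1+\kappa)^2 .
$$
This is not optimal, since $\Lambda_t=0$ and $K_{Z_t}=\kappa$ give $(1+\kappa)^2+\kappa$.

**Remark II.2.** Part (b) asserts the existence of an optimal input with property (i). Other maximizers may lack that property.

Take $n=2$, $\kappa>0$ and unit white noise with $S_t=0$, so that $C_2^{fb}(\kappa)=\log(1+\kappa)$. Consider the Schalkwijk–Kailath type input [11]
$$
X_1\sim N(0,\kappa),\qquad X_2=\sqrt{1+\kappa}\,\big(X_1-\mathbf E\{X_1|Y_1\}\big).
$$
It has power $\kappa$, and its outputs are uncorrelated with variance $1+\kappa$, so it is optimal. Its residuals $Z_t=X_t$ are correlated with each other. The usual white noise hypothesis of Kalman filtering thus fails for this input, while (II.1) holds.

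## III. Conclusion

For a scalar channel with PO-SS noise and finite block length, every causal input of finite power satisfies the output DRE. Its regression parameters determine $|K_{Y^n}|$ and bound its power from below. Every choice of parameters is realized by a Gaussian input that meets this power bound with equality. These facts give the sequential characterization of the Cover and Pombra capacity, and they rest on the single computation of Lemma II.1.
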